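\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Optimal Rate of Linear Array Codes with Locality Three and Availability $t$ is $t^{-1+o(1)}$ for Arbitrary Sub-packetization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code has locality $r$ and availability $t$ if each symbol can be computed from any one of $t$ disjoint groups of at most $r$ other symbols. Tamo and Barg bounded the rate of such codes by $(t+1)^{-1/r}$, while the known constructions for fixed $r$ give $t^{-1+o(1)}$. We determine the correct exponent for $r=3$ among linear array codes, whose symbols are vectors over a field. The largest rate is $t^{-1+o(1)}$, uniformly in the field, the length of the vectors and the length of the code. For fixed $r\ge4$ we prove the upper bound $t^{-1/(r-2)+o(1)}$ for the same class.
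\end{abstract}

\section{Introduction}
Locally recoverable (LRC) codes allow a storage system to rebuild a node by reading a few others \cite{GHSY}. When several disjoint groups of nodes can do this, the same data can be served to several users at once. We study how much redundancy this requires.

\medskip\noindent{\sc Definition:} A \emph{linear array code} with sub-packetization $L$ over a field $\F$ is an $\F$-subspace $\mathcal C\subseteq(\F^L)^n$. Put $k=\dim\mathcal C/L$. We call $\mathcal C$ an $(n,k,r,t)$ LRC code if for every $i\in[n]$ there are $t$ pairwise disjoint \emph{recovering sets} $R\subseteq[n]\setminus\{i\}$ of size at most $r$, each with the property that the entire symbol $x_i\in\F^L$ of a codeword is determined by $(x_j)_{j\in R}$.

\medskip
The basic bound, which does not require linearity, is the following.
\begin{theorem}[\cite{TB,TBF}]
The rate of an $(n,k,r,t)$ LRC code satisfies
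\begin{equation}\label{tb}
\frac kn\le\prod_{j=1}^t\Big(1+\frac1{jr}\Big)^{-1}\le(t+1)^{-1/r}.
\end{equation}
\end{theorem}
The construction of \cite{WZL} has rate $r/(r+t)$, and for fixed $r$ simplex and Reed--Muller codes improve on this only by powers of $\log t$. Refinements of \eqref{tb} under additional assumptions on the parity checks appear in \cite{BK,KC}. Our result is as follows.

\begin{theorem}\label{main}
For every $r\ge3$ and $\eps>0$ there is $t_0=t_0(r,\eps)$ such that every linear array $(n,k,r,t)$ LRC code with $t\ge t_0$, over any field and with any sub-packetization, satisfies
\begin{equation}\label{bound}
\frac kn\le t^{-\frac1{r-2}+\eps}.
\end{equation}
\end{theorem}

\noindent{\sc Remarks:}

1. {\sc On tightness.} The repetition code has rate $1/(t+1)$. Hence for $r=3$ the optimal rate of linear array codes is $t^{-1+o(1)}$, whereas \eqref{tb} gives $t^{-1/3}$. We do not determine the exponent for $r\ge4$ or for nonlinear codes, and the proof gives no explicit value of $t_0$.

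2. {\sc On locally correctable codes.} Codes with $t=\Omega(n)$ are the combinatorial form of $r$-query locally correctable codes, and in this range \eqref{tb} corresponds to the Katz--Trevisan bound \cite{KT}. For three queries, Theorem \ref{main} shows that a linear array code has $k=n^{o(1)}$, however large its alphabet is. The closest earlier result is due to Kothari and Manohar \cite{KM}, who proved that $k$ is polylogarithmic in $n$ for scalar linear codes over a fixed finite field; see also \cite{AG,Y}. Their bound is much sharper for small alphabets, but it deteriorates as the alphabet grows. The best published bounds known to us that do not depend on the alphabet are $k=\tilde O(\sqrt n)$ \cite{W,DGGW}. It is shown in \cite{DGGW} that arguments based on closures of sets of coordinates, such as those of \cite{TB}, cannot go further.

3. {\sc On large alphabets.} Independence of the alphabet is not a formality. Two-query locally decodable codes have exponential length over the binary alphabet \cite{KdW}, but much shorter ones exist over large alphabets \cite{DG,BPP}.

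4. {\sc On the method.} We work in a high tensor power of the dual space of the code and ask how many factors of a typical tensor can lie in one node. Raising a parity check to a tensor power shows that a saving in this number passes from a helper node to the node being recovered. Boundedly many such steps give a contradiction. The ideas of splitting a check into two halves and of following chains of checks come from \cite{KdW} and \cite{KM}. Lemma \ref{low} is a linear-algebra version of the double sampling argument of \cite{VC}, and Lemma \ref{hn} is the usual extremal argument behind the filtration of \cite{HN}.

\section{Tensor Powers of the Code}
\subsection{Normalization}
Let $V$ be the dual space of $\mathcal C$, and let $V_j$ be the span of the $L$ coordinate functionals of \emph{node} $j$. A set $R$ recovers $i$ if and only if $V_i\subseteq\sum_{j\in R}V_j$. These inclusions persist in every quotient of $V$, which corresponds to a subcode.

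We prove the case $r=3$ by contradiction. Fix $\eps\in(0,1)$ and a sequence of codes with $t\to\infty$ and $k\ge nt^{-1+\eps}$. All objects below depend on the member of the sequence, and all statements are meant for large $t$. We shall pass to a subsequence finitely many times. Implied constants do not depend on the member of the sequence.

A nonzero node has nonempty recovering sets, so $n>t$. Append $3t+1$ nodes with $V_j=0$, and use them as padding so that every node has $t$ disjoint recovering sets of size exactly three. This multiplies $n$ by at most $4$.

Order the nodes greedily, so that the $m$th node adds the largest possible dimension $d_m$ to the span of its predecessors. Put $d_m=0$ for $m>n$. Then $L\ge d_1\ge d_2\ge\cdots$ and $\sum d_m=kL$. Some $K$ of the form $2^i\lfloor k/4\rfloor$ satisfies $d_{2K}\ge d_K/4>0$, since otherwise $\sum d_m\le3\lfloor k/4\rfloor L$. Factor out the first $K$ nodes. The next $K$ nodes then contain independent subspaces $X_1,\dots,X_K$ of dimension $d_{2K}$. Factor out a complement of their sum as well. We may thus assume that
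\begin{equation}\label{norm}
V=X_1\oplus\dots\oplus X_K,\qquad \dim V_j\le\frac4K\dim V\ \text{ for all }j,
\end{equation}
where $K\ge\lfloor k/4\rfloor$ and the $X_i$ are subspaces of nodes and have equal dimension. Put
$$\ell=nt^{-1+\eps/2},\qquad D=\lfloor Kt^{-\eps/4}\rfloor,\qquad \pi=D/K,\qquad N_s=\ell\pi^{-s}.$$
Then $\ell\ge t^{\eps/2}$, $D\ge\ell t^{\eps/5}$ and $\pi\le t^{-\eps/4}$.

\subsection{Rows}
Take $s$ disjoint finite sets, called \emph{blocks}, whose elements are called \emph{slots}. Let $\T$ be the tensor product of copies of $V$ indexed by the slots, and write $\delta(X)=\dim X/\dim\T$. A \emph{tuple} $J$ consists of one slot from each block. For $U\subseteq V^{\otimes s}$, let $U^J\subseteq\T$ be the tensor product of $U$, placed in the slots of $J$, with $V$ in all other slots. The \emph{row} of $U$ is $[U]=\sum_JU^J$, and its \emph{mass} is $\sum_J\delta(U^J)$. For $s=0$ there is one empty tuple, and every zeroth tensor power equals $\F$.

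For a list $\U=(U_1,\dots,U_N)$, let $F^m=F^m(\U)$ be the sum of all the spaces
\begin{equation}\label{summand}
U_{i_1}^{J_1}\cap\dots\cap U_{i_m}^{J_m}
\end{equation}
with distinct indices and pairwise disjoint tuples, and let $F^0=\T$. Enlarging the blocks cannot decrease $\delta(F^m)$. The space \eqref{summand} is a tensor product and $\delta$ is multiplicative on it, which gives the following facts.

\begin{itemize}
\item[(a)] $\delta(F^m)$ is at most the sum, over all $m$-sets of indices, of the product of their masses.
\item[(b)] Fix a nonempty set of the $s$ tensor positions. Suppose that each $U_i$ lies in $U'\otimes V\otimes\dots\otimes V$, where $U'$ occupies these positions and belongs to a fixed family. If this family has total mass $\Lambda$ on the corresponding blocks, then $\delta(F^m)\le\Lambda^m/m!\le(e\Lambda/m)^m$.
\item[(c)] If $U_i\subseteq\sum_\sigma U_{i,\sigma}$ for all $i$, and $\sum_\sigma m_\sigma\le m$ with $m_\sigma>0$, then $F^m(\U)\subseteq\sum_\sigma F^{\lceil m_\sigma\rceil}(\U_\sigma)$, where $\U_\sigma=(U_{i,\sigma})_i$.
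\end{itemize}
We also use the following count.
\begin{itemize}
\item[(d)] If $v$ independent vectors each lie in at least $m$ of the subspaces $Z_i$, then $\sum_i\dim Z_i\ge vm$.
\end{itemize}

\begin{lemma}\label{tail}
Let $U_1,\dots,U_N$ be exchangeable random subspaces of mass at most $\Lambda/N$. Let $1\le m\le N$, and let the blocks have even sizes, each at least $2m$. Let $\rho$ be the value of $1-\delta(F^1)$ for the list $U_1,\dots,U_{N-m}$ on blocks of half the size. Then
$$1-\E\delta(F^m)\le(e+e\Lambda/m)^m\,\E\rho .$$
\end{lemma}
\begin{IEEEproof}
Let $j<m$ and consider a summand \eqref{summand} of $F^j$. It leaves at least half of every block unused. Modulo $F^{j+1}$, the rows of all the other indices vanish on the unused slots. So the image of the summand in $F^j/F^{j+1}$ has dimension at most its own dimension times a variable that is distributed as $\rho$ and does not depend on the tuples. Summing gives $\E\dim(F^j/F^{j+1})\le(\Lambda^j/j!)\,\E\rho\,\dim\T$. Finally, $\sum_{j<m}\Lambda^j/j!\le y^me^{\Lambda/y}\le(ey)^m$ for $y=1+\Lambda/m$.
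\end{IEEEproof}

\subsection{Levels}
A \emph{distribution} $\mu$ will be the law of a finitely supported random subspace $W$ contained in a node. A distribution on nodes $j$ is identified with the law of $V_j$.

Let $\T$ have $s$ blocks of size $w$, where $1\le w\le D$. A \emph{test space of width $w$} is a nonzero quotient $Q$ of $Y\otimes\T$, where $Y$ is any finite-dimensional space. Its density is $\rho(Q)=\dim Q/\dim(Y\otimes\T)$. Let $\alpha_Q(W)$ be the dimension of the image of $Y\otimes[W^{\otimes s}]$ in $Q$, divided by $\dim Q$. Define
\begin{equation}\label{psi}
\Psi_s(\mu)=\inf_{w,Q}\Big(\frac Dw\Big)^s\Big(1+\ln\frac1{\rho(Q)}+N_s\,\E_{W\sim\mu}\,\alpha_Q(W)\Big).
\end{equation}
Note that $N_s$ rows have total mass $O(\ell)$. Informally, $\Psi_s$ measures how much of this mass imposes independent conditions.

We say that $\mu$ is \emph{high at level $s$} if $\Psi_s(\mu)\ge\ell t^{-o(1)}$. It is \emph{low at level $s$} if $\Psi_s(\mu)\le\ell t^{-\tau}$ for some fixed $\tau>0$. Thus $\mu$ is low exactly when it is high along no subsequence. Every distribution is high at level $0$. If $\mu'\le C\mu$ with $C\ge1$, then $\Psi_s(\mu')\le C\Psi_s(\mu)$.

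\begin{lemma}\label{high}
Let $\mu$ be high at level $s$, let $t^{-\eps/4}\le x\le1$, and let $W_1,\dots,W_N$ be independent samples from $\mu$, where $N=\lceil xN_s\rceil$. There is an integer $m\le x\ell$ with $m=x\ell t^{-o(1)}$ such that, on blocks of size $2D$, the list $(W_i^{\otimes s})$ satisfies $\E\delta(F^m)\ge1-e^{-m}$.
\end{lemma}
\begin{IEEEproof}
Put $\psi=\min(\Psi_s(\mu),\ell)$ and $m=\lfloor x\psi/\ln^2t\rfloor$. On blocks of size $D$, factor out the rows one at a time. While the quotient has density at least $e^{1-\psi/2}$, \eqref{psi} shows that the next row removes an expected fraction at least $\psi/(2N_s)$ of it. After $N-m\ge N/2$ rows, the expected density is therefore at most
$$e^{1-\psi/2}+e^{-x\psi/4}\le4e^{-m(\ln^2t)/4}.$$
Apply Lemma \ref{tail} with $\Lambda=O(x\ell)$. The factor in that lemma is at most $t^m$.
\end{IEEEproof}

\begin{lemma}\label{low}
Let $v\ge s\ge1$ be fixed, and let $\T$ have $v$ blocks of size at most $4D$. Consider $O(N_v)$ random subspaces $U_i\subseteq W_i^{\otimes s}\otimes B_i$, not necessarily independent. Here each $W_i$ has law $\mu$, and each $B_i$ is a tensor product of $v-s$ node spaces. Then for all $m\ge1$,
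$$\E\delta(F^m)=O(\Psi_s(\mu)/m).$$
\end{lemma}
\begin{IEEEproof}
Take a test space $Q$ of width $w$ and density $\rho$ that attains \eqref{psi} within a factor of $2$. Let $\psi$ be the second bracket in \eqref{psi} for this $Q$. Fix the $U_i$. Enlarge the first $s$ blocks to size $5D$, obtaining a space $\T^+$. Choose a basis of $F^m$ in $\T^+$ in which every vector lies in a summand \eqref{summand}.

Mark each slot of the first $s$ blocks independently with probability $q=w/(20sD)$, and put $m'=mq^s/2$. Call a basis vector \emph{rich} if at least $m'$ of its $m$ tuples have their first $s$ slots marked. By the Chernoff bound, a given vector fails to be rich with probability at most $e^{-m'/4}$. By Markov's inequality, some outcome has at most $w$ marked slots and at most $2e^{-m'/4}\dim\T^+$ vectors that are not rich.

Extend the marked set to a set $H$ with exactly $w$ slots in each of the first $s$ blocks. Place $Q$ on $H$, and let $\tilde Q$ be its tensor product with the copies of $V$ outside $H$. This is a quotient of $Y\otimes\T^+$ of density $\rho$.

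The slots outside $H$ include a copy of the original blocks. Hence the image of $Y\otimes F^m$ fills at least a fraction $\delta(F^m)$ of $\tilde Q$, where $\delta(F^m)$ refers to the original blocks. The vectors that are not rich account for a fraction at most $2e^{-m'/4}/\rho$. The spaces $Y\otimes U_i^J$, with the first $s$ slots of $J$ in $H$, together fill a fraction at most $(16\pi)^{v-s}\alpha_Q(W_i)$. By (d),
$$\delta(F^m)\le\frac{2e^{-m'/4}}\rho+\frac{(16\pi)^{v-s}}{m'}\sum_i\alpha_Q(W_i).$$
Taking expectations gives $\E\delta(F^m)\le2e^{\psi-m'/4}+O(\psi/m')$. Now $\psi\ge1$ and $m'\ge y\psi$ with $y=\Omega(m/\Psi_s(\mu))$. For $y\ge8$ both terms are $O(1/y)$, and for $y<8$ the claim is trivial.
\end{IEEEproof}

\begin{lemma}\label{top}
After passing to a subsequence, there are a fixed $s\ge1$ and a distribution $\nu_0$ on nodes with the following properties.
\begin{itemize}
\item[(i)] Every distribution is low at level $s+1$.
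\item[(ii)] Every distribution supported on at most $\lceil\ell\rceil$ nodes is low at level $s$.
\item[(iii)] Every distribution $\mu\le t^{o(1)}\nu_0$ is high at level $s$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We first show that the uniform distribution on $X_1,\dots,X_K$ is high at level $1$. Let $Q$ be a test space of width $w$, and use a product basis of $\T$ adapted to \eqref{norm}. The fraction of basis vectors whose factors involve fewer than $w/2$ different $X_i$ is at most $2^w\pi^{w/2}\le e^{-w}/2$. So either $\rho(Q)\le e^{-w}$, or (d) gives $\sum_i\alpha_Q(X_i)\ge w/4$. In both cases the expression in \eqref{psi} is at least $\ell/4$.

Next, suppose that a distribution supported within $v$ nodes is high at a level $s\ge1$. Comparing Lemma \ref{high} with (b) gives
\begin{equation}\label{support}
v\pi^s\ge\ell t^{-o(1)}.
\end{equation}
Since $v\le n\le\ell t$, this forces $s\le4/\eps$. Let $s$ be the largest level at which some distribution $\nu$ is high along some subsequence, and pass to that subsequence. Then (i) holds, and \eqref{support} gives (ii). By enlarging its subspaces we may assume that $\nu$ is a distribution on nodes.

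Let $m$ be given by Lemma \ref{high} for $\nu$ with $x=1$. Put $y=cm/\ell$, where $c>0$ is a small constant. Start with $\nu'=\nu$ and repeat the following step while $\nu'$ has total weight above $y$: if there are a distribution $\mu$ and a number $\theta>0$ with
$$\theta\mu\le\nu',\qquad\Psi_s(\mu)\le c\theta^2m,$$
subtract $\theta\mu$ from $\nu'$. The process terminates because $\Psi_s\ge1$.

Suppose that the final weight is at most $y$, and write $\nu=\nu'+\sum_j\theta_j\mu_j$. Attribute each sample in Lemma \ref{high} to one of these parts. Apply (c) with $m/2$ for $\nu'$ and $\theta_jm/2$ for the $j$th part. By (a), the first term contributes $o(1)$ to $\E\delta(F^m)$ when $c$ is small. By Lemma \ref{low}, the others contribute $\sum_jO(c\theta_j)=O(c)$. For small $c$ this contradicts Lemma \ref{high}.

So the final $\nu'$ has weight above $y$ and admits no further step. Normalize it to obtain $\nu_0$. If $\mu\le C\nu_0$, then $(y/C)\mu\le\nu'$, and hence $\Psi_s(\mu)>c(y/C)^2m$. This proves (iii).
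\end{IEEEproof}

\section{An Upper Bound on the Rate: Proof of \eqref{bound} for $r=3$}
Fix $s$ and $\nu_0$ as in Lemma \ref{top}. A \emph{check} $S=(b;a,c,z)$ consists of a node $b$ and one of its $t$ recovering sets, written in a fixed order. For each check choose linear maps $\varphi_a,\varphi_c,\varphi_z$ from $V_b$ to $V_a,V_c,V_z$ such that
\begin{equation}\label{check}
\xi=\varphi_a\xi+\varphi_c\xi+\varphi_z\xi\qquad(\xi\in V_b).
\end{equation}
Put $W_S=\varphi_a(V_b)$ and $W'_S=\varphi_z(V_b)$. The main step is the following lemma, whose proof is given in Section \ref{pf}.

\begin{lemma}\label{transfer}
Let $S=(b;a,c,z)$ be a random check with law $P$, and let $u\ge0$ be fixed. Suppose that $V_c$ is low at level $s$, that $W_S$ is high at level $u$, and that $W'_S$ is low at level $u+1$. Let $\Gamma\ge0$ be a symmetric function on pairs of values of $a$ such that
$$\E\,\Gamma(a,j)\le1\ \text{ for every }j,\qquad \E\,\Gamma(a,a)\le nt^{-1+\eps/3}.$$
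Then there are a nonempty multiset $T$ of values of $a$ and a distribution $\mu$ on nodes, low at level $s$, such that
\begin{equation}\label{out}
\mu(j)\le\frac{t^{o(1)}}{|T|}\sum_{a\in T}P(b=j\mid a),\qquad\frac1{|T|^2}\sum_{a,a'\in T}\Gamma(a,a')\le t^{o(1)}.
\end{equation}
\end{lemma}

\subsection{Proof of the bound}
Put $g=\lceil3/\eps\rceil$. For $0\le i<g$, let $\nu_{i+1}$ be the law of $c$ when $b$ has law $\nu_i$ and the check is uniform among the $t$ checks of $b$. Write $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$ for the inner product and norm of $L^2(\nu_i)$. Densities with respect to $\nu_i$ are taken to vanish outside its support. Define
$$(\M f)(b)=\frac1t\sum_{S=(b;a,c,z)}f(c).$$
If $h$ is a probability density with respect to $\nu_i$, then $\M h$ is one with respect to $\nu_{i-1}$. The recovering sets of a node are disjoint, so
\begin{equation}\label{smooth}
\|\M h\|_{i-1}^2\le\max\M h\le\frac1t\sum_jh(j).
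\end{equation}

For $i=g,g-1,\dots,0$ we construct a distribution $f_i\nu_i$ that is low at level $s$ and satisfies
\begin{equation}\label{inv}
\|f_i\|_i^2\le t^{o(1)}\big(1+t^{1-(g-i)\eps/3}\big),\qquad\|\M f_i\|_{i-1}^2\le t^{o(1)}.
\end{equation}
The second condition is required only for $i\ge1$.

For $i=g$, take the empirical distribution of $\lceil\ell\rceil$ independent samples from $\nu_g$. It is low by Lemma \ref{top}(ii). We have $\E\|f_g\|_g^2\le1+n/\ell$, and \eqref{smooth} gives $\E\|\M f_g\|_{g-1}^2\le1+n/(t\ell)$. So some outcome satisfies \eqref{inv}.

Suppose that $f=f_{i+1}$ has been constructed, and put $\lambda=\|f\|_{i+1}^2$ and $\lambda'=\|\M f\|_i^2$. Give the check $(b;a,c,z)$ probability $\nu_i(b)f(c)/t$. Then $c$ has law $f\nu_{i+1}$ and $b$ has law $(\M f)\nu_i$. By Markov's inequality, the event
$$f(c)\le4\lambda,\qquad\M f(b)\le4\lambda'$$
has probability at least $1/2$. Let $P$ be the law conditioned on this event. Under $P$, the space $V_c$ is still low at level $s$.

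Let $u$ be the largest level at which $W_S$ or $W'_S$ is high along some subsequence. It exists by \eqref{support}. Pass to that subsequence, and interchange $a$ and $z$ if necessary. Then $W_S$ is high at level $u$ and $W'_S$ is low at level $u+1$.

Put $h_a(j)=P(b=j\mid a)/\nu_i(j)$. Then $\E h_a\le8\lambda'$ pointwise. A pair $(b,a)$ belongs to at most one check, so its probability is at most $8\lambda\nu_i(b)/t$. This and \eqref{smooth} give
$$\E\|h_a\|_i^2\le8\lambda n/t,\qquad\E\|\M h_a\|_{i-1}^2\le8\lambda'n/t.$$
Consequently the function
$$\Gamma(a,a')=\frac{\langle h_a,h_{a'}\rangle_i}{16(\lambda'+\lambda t^{-\eps/3})}+\frac{\langle\M h_a,\M h_{a'}\rangle_{i-1}}{16\lambda'}$$
satisfies the hypotheses of Lemma \ref{transfer}. For $i=0$ we omit its second term. The lemma gives a low distribution $f_i\nu_i$ with $f_i\le t^{o(1)}|T|^{-1}\sum_{a\in T}h_a$. By \eqref{out},
$$\|f_i\|_i^2\le t^{o(1)}(\lambda'+\lambda t^{-\eps/3}),\qquad\|\M f_i\|_{i-1}^2\le t^{o(1)}\lambda',$$
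which proves \eqref{inv}.

At the end we have $\|f_0\|_0^2\le t^{o(1)}$. Condition $f_0\nu_0$ on the event $f_0\le2\|f_0\|_0^2$, which has probability at least $1/2$. The result is low at level $s$ and is at most $t^{o(1)}\nu_0$. This contradicts Lemma \ref{top}(iii) and proves \eqref{bound} for $r=3$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{transfer}}\label{pf}
The space $W_S$ varies with the check even when $a$ is fixed. The next lemma deals with this.

\begin{lemma}\label{hn}
Let $X$ be a finitely supported random subspace of a finite-dimensional space $Z$, and let $0<\gamma<1$. There is a subspace $Z_0\subseteq Z$ such that
\begin{itemize}
\item[(i)] $\E\dim\big(X/(X\cap Z_0)\big)\le\gamma\dim Z$;
\item[(ii)] for every finite-dimensional $Y$ and every quotient $Q$ of $Z_0\otimes Y$, the image of $(X\cap Z_0)\otimes Y$ in $Q$ has expected dimension at least $\gamma\dim Q$.
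\end{itemize}
\end{lemma}
\begin{IEEEproof}
Choose $Z_0$ to maximize $\E\dim(X\cap Z_0)-\gamma\dim Z_0$. Comparison with $Z$ gives (i). Comparison with subspaces of $Z_0$ gives (ii) for $Y=\F$. In general, a complete flag in $Y$ induces a filtration of $Q$ whose successive quotients are quotients of $Z_0$. The image of $(X\cap Z_0)\otimes Y$ contributes to each of them at least the image of $X\cap Z_0$. Summing gives (ii).
\end{IEEEproof}

We now prove Lemma \ref{transfer}. Choose $\tau>0$ so that the values $\Psi_s$ for $V_c$, $\Psi_{u+1}$ for $W'_S$ and $\Psi_{s+1}$ for $V_b$ are all at most $\ell t^{-\tau}$. The last of these uses Lemma \ref{top}(i). Fix $\kappa>0$ with $(s+1)\kappa<\min(\tau,\eps/8)$, and put
$$D'=\lceil Dt^{-\kappa}\rceil,\quad x=(D'/D)^s,\quad\ell'=x\ell,\quad N=\lceil xN_u\rceil,\quad N'=\lceil N_{u+s}\rceil,\quad m=\lceil\ell't^{-0.9\kappa}\rceil.$$
Note that $D'\ge\ell$, that $\ell't^{-\kappa}\to\infty$, and that $N'=(1+o(1))NN_s/\ell'$.

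Sample checks $S_1,\dots,S_N$ independently from $P$, and let $a_i$ be the node $a$ of $S_i$. Then make $N'$ conditionally independent \emph{draws} $(i,S)$, in which $i$ is uniform in $[N]$ and $S$ has law $P(\cdot\mid a=a_i)$. Unconditionally, each drawn check has law $P$. To a draw we attach the subspace $W_S^{\otimes u}\otimes V_b^{\otimes s}$.

Consider the rows of these subspaces on $u$ blocks of size $2D$ followed by $s$ blocks of size $2D'$. Let $\rho$ be the density of the quotient by the rows of the first $N'-m$ draws. We estimate $\E\rho$ from both sides.

\medskip\noindent\emph{Step 1: a lower bound on $\E\rho$.}
In this step the blocks are doubled, to sizes $4D$ and $4D'$. For $\xi_1,\dots,\xi_{u+s}\in V_b$, \eqref{check} gives
$$\bigotimes_{p=1}^{u+s}(\xi_p-\varphi_a\xi_p)=\bigotimes_{p=1}^{u+s}(\varphi_c\xi_p+\varphi_z\xi_p).$$
Expand both sides. On the left, index a term by the set $I$ of positions at which $\varphi_a$ is applied. As the $\xi_p$ vary, the terms with $I=\{1,\dots,u\}$ span $W_S^{\otimes u}\otimes V_b^{\otimes s}$. This space therefore lies in the sum of fewer than $2^{u+s+1}$ tensor products, one for each remaining term. Each of them is of at least one of the following kinds:
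\begin{enumerate}
\item at least $s$ factors equal $V_c$;
\item at least $u+1$ factors equal $W'_S$;
\item at least $s+1$ factors equal $V_b$;
\item the factors at a set $I$ of positions equal $V_a$, where $|I|\ge u$ and $I$ contains a position greater than $u$.
\end{enumerate}
Indeed, the terms on the right are of the first two kinds. A remaining term on the left is of the third kind if $|I|<u$, and of the fourth kind otherwise.

Apply (c), dividing $m$ equally among these terms. By Lemma \ref{low}, a term of one of the first three kinds contributes $O(\ell t^{-\tau}/m)=o(1)$ to $\E\delta(F^m)$. For the fourth kind, $a$ is one of $a_1,\dots,a_N$, and one of the blocks in $I$ has size $4D'$. The spaces $V_{a_i}^{\otimes|I|}$ thus have total mass
$$O(N\pi^{|I|}t^{-\kappa})=O(\ell't^{-\kappa})=o(m)$$
on these blocks. By (b), this term also contributes $o(1)$. Hence $\E\delta(F^m)=o(1)$.

Each of the $N'$ rows has mass $O(\ell'/N')$, so Lemma \ref{tail} yields
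\begin{equation}\label{lower}
\E\rho\ge\exp(-O(m\ln t))=\exp\big(-\ell't^{-0.9\kappa+o(1)}\big).
\end{equation}

\noindent\emph{Step 2: the first $u$ blocks.}
Let $\T_1$ be the tensor power on the $u$ blocks of size $2D$. By Lemma \ref{high} there is an integer $m_1\le\ell'$ with $m_1=\ell't^{-o(1)}$ such that the list $(W_{S_i}^{\otimes u})_{i\le N}$ satisfies $\E\delta(F^{2m_1})\ge1-e^{-m_1}$. Note that $m_1\ge nt^{-1+\eps/3}$. Put
$$\Lambda=N(8\pi)^u=\Theta(\ell'),\qquad\gamma=\frac{m_1}{e^2\Lambda}=t^{-o(1)}.$$
For each value of $a$, apply Lemma \ref{hn} to $X=W_S^{\otimes u}\subseteq V_a^{\otimes u}$, with $S$ distributed as $P(\cdot\mid a)$. Call the resulting subspace $Z_a$.

Choose a complement of $W_{S_i}^{\otimes u}\cap Z_{a_i}$ in $W_{S_i}^{\otimes u}$ as a function of $S_i$. These complements are independent and have expected mass at most $\gamma\Lambda/N$. By (a), their space $F^{m_1}$ has expected $\delta$ at most $(e\gamma\Lambda/m_1)^{m_1}=e^{-m_1}$. By (c), the list $(Z_{a_i})$ satisfies $\E\delta(F^{m_1})\ge1-2e^{-m_1}$.

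In a given set of $m_1$ indices, call $i$ \emph{crowded} if
$$\Gamma(a_i,a_i)+2\sum_{j<i}\Gamma(a_j,a_i)>12m_1/\gamma^2,$$
where $j$ runs over the earlier indices of the set. Given the earlier nodes, the left side has mean at most $3m_1$. So $i$ is crowded with conditional probability at most $\gamma^2/4$. Hence more than half of the set is crowded with probability at most $2^{m_1}(\gamma/2)^{m_1}=\gamma^{m_1}$. The summands of $F^{m_1}$ that belong to such sets have total expected $\delta$ at most $(e\Lambda/m_1)^{m_1}\gamma^{m_1}=e^{-m_1}$. Discard them.

Order the remaining summands and take partial sums. This gives a filtration of a subspace of $\T_1$ whose expected relative codimension is at most $3e^{-m_1}$. Each successive quotient $Q$ comes with a surjection
\begin{equation}\label{Q}
\Big(\bigotimes_{i\in T}Z_{a_i}\Big)\otimes Y\longrightarrow Q,
\end{equation}
where $T$ is the set of uncrowded indices of its summand and $Y$ collects the other factors. By construction,
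\begin{equation}\label{good}
m_1/2\le|T|\le m_1,\qquad\frac1{|T|^2}\sum_{i,j\in T}\Gamma(a_i,a_j)\le24/\gamma^2.
\end{equation}
None of this depends on the draws.

Call a distribution $\mu$ on nodes \emph{admissible} if, for some multiset $(a_i)_{i\in T}$ satisfying \eqref{good},
$$\mu(j)\le\frac1{\gamma|T|}\sum_{i\in T}P(b=j\mid a_i)\quad\text{for all }j.$$
It suffices to find an admissible $\mu$ with $\Psi_s(\mu)<\ell t^{-\kappa/4}$. Suppose that there is none for infinitely many $t$, and restrict attention to these $t$. Put $\psi=\ell't^{-\kappa/4}/3$. By \eqref{psi}, for every admissible $\mu$ and every test space $Q'$ of width $D'$ and density at least $e^{-\psi}$,
\begin{equation}\label{alive}
\E_{b\sim\mu}\,\alpha_{Q'}(V_b)\ge\psi/N_s.
\end{equation}

\noindent\emph{Step 3: the last $s$ blocks.}
Fix $S_1,\dots,S_N$ and one of the sets $T$. A \emph{cell of depth $j$} is a pair $(Q,Q')$, where $Q$ is any quotient as in \eqref{Q} and $Q'$ is a quotient of a space $\hat Q=Y'\otimes\T'$. Here $Y'$ is any finite-dimensional space, and $\T'$ is the tensor power on $s$ blocks of size $2D'-j$.

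For a draw $(i,S)$ with $i\in T$, let $Q_{i,S}\subseteq Q$ be the image of the subspace obtained from the left side of \eqref{Q} by replacing $Z_{a_i}$ with $W_S^{\otimes u}\cap Z_{a_i}$. For $i\notin T$ put $Q_{i,S}=0$. Let $Q'_S\subseteq Q'$ be the image of $Y'\otimes[V_b^{\otimes s}]$. Denote by $\omega_v(Q,Q')$ the expected dimension of $Q\otimes Q'$ modulo the sum of the spaces $Q_{i,S}\otimes Q'_S$ over $v$ draws. We claim that
\begin{equation}\label{cell}
\omega_v(Q,Q')\le\dim Q\,\Big((1-\beta)^v\dim Q'+2^je^{-\psi}(1+2\eta)^v\dim\hat Q\Big),
\end{equation}
where
$$\beta=\frac{\gamma m_1\psi}{2NN_s},\qquad\eta=\frac{8^sm_1\ell'}{NN_s}.$$

We use induction on $v$. The claim is trivial if $v=0$, if $Q=0$, or if $\dim Q'\le2^je^{-\psi}\dim\hat Q$. Otherwise $j\le2\psi\le D'$. After moving surplus slots into $Y'$, the space $Q'$ is a test space of width $D'$ and density at least $e^{-\psi}$.

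Weight each pair $(i,S)$ with $i\in T$ by $P(S\mid a_i)\dim Q_{i,S}$. By Lemma \ref{hn}(ii), the total weight is at least $\gamma|T|\dim Q$. The resulting law of $b$ is therefore admissible. By \eqref{alive}, a single draw satisfies
\begin{equation}\label{kill}
\E\big[\dim Q_{i,S}\dim Q'_S\big]\ge\beta\dim Q\dim Q'.
\end{equation}

We split the cell according to the first draw. If $i\notin T$, keep it unchanged. If $i\in T$, filter $Q'_S$ by adding the images of the spaces $Y'\otimes(V_b^{\otimes s})^J$, one tuple $J$ at a time, and call the successive quotients $Q'_J$. The space $(Q\otimes Q')/(Q_{i,S}\otimes Q'_S)$ then has a filtration with successive quotients
$$(Q/Q_{i,S})\otimes Q'_J\quad\text{for all }J,\qquad\text{and}\qquad Q\otimes(Q'/Q'_S).$$
The last is a cell of depth $j$. Each of the others is a cell of depth $j+1$, in which the factors in the slots of $J$ are moved into $Y'$.

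The relations that a later draw defines in a new cell are represented by relations that it defines in $Q\otimes Q'$. Thus $\omega_v(Q,Q')$ is at most the expected sum of $\omega_{v-1}$ over the new cells. By \eqref{kill}, the expected sum of the quantities $\dim Q\dim Q'$ over the new cells is at most $1-\beta$ times the old value. The row of $V_b^{\otimes s}$ has mass at most $(8D'/K)^s=8^s\ell'/N_s$, and $i\in T$ has probability at most $m_1/N$. So the expected sum of the quantities $2^j\dim Q\dim\hat Q$ is at most $1+2\eta$ times the old value. This proves \eqref{cell}.

\medskip\noindent\emph{Step 4: an upper bound on $\E\rho$.}
Let $\T_2$ be the tensor power on the $s$ blocks of size $2D'$, and put $v=\lceil N't^{-\kappa/2}\rceil\le N'-m$. Tensor the filtration of Step 2 with $\T_2$. In the piece $Q\otimes\T_2$, the relations $Q_{i,S}\otimes Q'_S$ are represented by elements of the row of the draw $(i,S)$. Applying \eqref{cell} to each cell $(Q,\T_2)$ of depth $0$ and summing gives
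$$\E\rho\le3e^{-m_1}+e^{-\beta v}+e^{-\psi+2\eta v}.$$
Here $\eta v=O(\ell't^{-\kappa/2})=o(\psi)$ and $\beta v=\ell't^{-3\kappa/4-o(1)}$. Therefore $\E\rho\le\exp(-\ell't^{-3\kappa/4-o(1)})$. This contradicts \eqref{lower} and proves Lemma \ref{transfer}. \hfill$\blacksquare$

\section{Larger Locality: Proof of \eqref{bound} for $r\ge4$}
Suppose that $t$ is large and that a code has rate $k/n\ge t^{-1/(r-2)+\eps}$. Mark each node independently with probability $q=k/(8n)$. A recovering set has at most three unmarked members with probability at least $q^{r-3}$, and these events are independent for disjoint sets. Put $t'=\lceil tq^{r-3}/2\rceil$, and note that $tq^{r-3}\ge8^{3-r}t^{1/(r-2)}$.

Call a node \emph{deficient} if fewer than $t'$ of its recovering sets have at most three unmarked members. By the Chernoff bound, this has probability at most $\exp(-tq^{r-3}/8)\le q$. So for some outcome at most $k/4$ nodes are marked or deficient. Factor these nodes out of $V$. They become zero and are recovered from the empty set.

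We obtain a linear array $(n,k',3,t')$ LRC code with $k'\ge3k/4$. Since $t'\to\infty$ and $t'\le t$, the case $r=3$ gives $3k/(4n)\le t^{\eps}/t'$. Hence $(k/n)^{r-2}=O(t^{-1+\eps})$, whereas we assumed $(k/n)^{r-2}\ge t^{-1+2\eps}$. This completes the proof of Theorem \ref{main}. \hfill$\blacksquare$

\end{document}
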